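# Minimax Estimation of Class Proportions in Nonparametric Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

Nonparametric classification rests on the condition that responses are independent and each agrees with its ideal response with probability at least $1/2+\delta$. We determine how much this condition reveals about the class proportions among $N$ subjects. The response probabilities may vary over both subjects and items, the Q-matrix and $\delta$ are known, and the number of attributes is fixed. Let $n$ be the least number of items separating two attribute profiles, and let $\delta\le1/4$. Classifying subjects and counting them is uniformly consistent only if $\delta^2n\to\infty$. We show that uniformly consistent estimation is possible exactly when $\delta^2n\log N\to\infty$ and $\delta n/\log(1/\delta)\to\infty$. If also $\delta\to0$ and $\delta^2n=o(\log N)$, the minimax error is

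$$\exp\left\{-(1+o(1))\,\frac{2\delta n}{\pi^{-1}\log(1/\delta)+\sqrt{n/\log N}}\right\}.$$

An explicit estimator requiring no calibration attains this exponent, and the lower bound applies to all estimators.

Key words: cognitive diagnosis, nonparametric classification, class proportions, minimax lower bound, partial identification.

## 1. Introduction

Diagnostic tests are used to describe groups as well as individuals. Wang and Douglas (2015) showed that a classifier with no parameters is consistent, for one subject or a whole sample, provided masters answer correctly with probability above $1/2+\delta$ and nonmasters with probability below $1/2-\delta$. This paper asks how far their conclusions can be improved under that condition alone.

For individuals, a standard argument shows that their classifier already has the best worst-case error exponent. For groups, much more is possible. When $\delta$ is small and the sample is unlimited, the exponent per item rises from about $2\delta^2$ to about $2\pi\delta/\log(1/\delta)$, and no further. Our main theorem gives the corresponding limit for finite samples. We first review the classifier and earlier work on proportions.

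### 1.1. Nonparametric Classification

Consider $N$ subjects, $J$ items, $K$ attributes, and a known Q-matrix $(q_{jk})$. Subject $i$ has profile $\boldsymbol\alpha_i\in\{0,1\}^K$, binary responses $Y_{ij}$, and ideal responses $\eta_{ij}=\prod_k\alpha_{ik}^{q_{jk}}$. The classifier of Chiu and Douglas (2013) selects the profile whose ideal responses are nearest to the observed ones in Hamming distance.

Wang and Douglas (2015) proved its consistency under three conjunctive models, and then isolated the margin condition above as their Condition (a′). Their argument treats subjects one at a time, and does not require subjects with the same profile to share response probabilities. We take the condition in this generality, which allows for differential item functioning and for familiarity with particular items. In learning theory it is called the Massart condition (Massart & Nédélec, 2006).

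Later consistency theory estimates response centers that are common to each class (Chiu & Köhn, 2019; Ma, de la Torre, & Xu, 2023; Cui, Liu, & Xu, 2025). Requiring common probabilities within classes gives a finite latent class model. Our estimators remain valid under that extra requirement, but our lower bounds for general estimators concern the model without it.

### 1.2. Estimation of Class Proportions

Counting classified subjects gives biased proportions. The usual corrections need known or fitted error rates (Rogan & Gladen, 1978; Bolck, Croon, & Hagenaars, 2004). Chen, Rambachan, and Tamer (2026) bound a prevalence without assuming independent responses, using external calibration.

The closest work concerns the binomial mixture model of Lord (1969), in which each subject has one success probability for all $n$ items. Over a wide range of sample sizes, its mixing distribution can be estimated to Wasserstein distance of order $\max\{1/n,1/\sqrt{n\log N}\}$ (Tian, Kong, & Valiant, 2017; Vinayak, Kong, Valiant, & Kakade, 2019). A recent preprint gives minimax rates for the mass above a threshold under power-law margin conditions ("Estimating Majority-Vote Accuracy," 2027). With a margin $\delta$ and unlimited sample size, that problem becomes polynomial approximation of the sign function. The result of Eremenko and Yuditskii (2007) then gives an exponent of about $2\delta$ per item.

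These results require equally difficult items, which the margin condition does not provide. Our problem is instead one of approximation by multilinear polynomials on two $n$-dimensional boxes. The difference costs a factor $\pi^{-1}\log(1/\delta)$ in the exponent.

We borrow the duality between two-point bounds and linear estimators from Polyanskiy and Wu (2019). The use of complex analysis to evaluate such bounds follows Moitra and Saks (2013), Polyanskiy, Suresh, and Wu (2017), and De, O'Donnell, and Servedio (2017). Attributes are combined by the device of Smolyak (1963). The new ingredients are the score in Proposition 2 and the harmonic majorant in Proposition 4.

## 2. Minimax Theory

### 2.1. Assumptions and Conditions

**Assumption 1.** Different subjects respond independently.

**Assumption 2.** Each subject's responses are independent across items.

**Condition (a).** For a known $\delta\in(0,1/2)$, $P(Y_{ij}=\eta_{ij})\ge1/2+\delta$ for all $i$ and $j$. The probabilities are otherwise arbitrary and may depend on both $i$ and $j$.

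**Condition (b).** Let $n_k$ count the items that require attribute $k$ alone. Then $n=\min_kn_k\ge1$.

These hold throughout. Profiles that differ in attribute $k$ are separated by its $n_k$ items, and the profiles $\mathbf0$ and $\mathbf e_k$ are separated by no others. Thus $n$ is the least number of items separating two profiles, and Condition (b) of Wang and Douglas says that $n\to\infty$.

Let $p(\mathbf a)=N^{-1}\#\{i:\boldsymbol\alpha_i=\mathbf a\}$. The minimax error is

$$R=\inf_{\hat p}\ \sup\ \max_{\mathbf a}E|\hat p(\mathbf a)-p(\mathbf a)|,$$

where the supremum is over all profiles and all probabilities satisfying Condition (a). Clearly $R\le1/2$. For $N\ge2$ put

$$\gamma=2\delta,\qquad \ell=\log(1/\delta),\qquad \Lambda(v)=\frac{\gamma n}{\ell/\pi+\sqrt{n/v}},\qquad \Lambda=\Lambda(\log N).$$

Positive constants $C$ and $\delta_0$ depend only on $K$ and an accuracy parameter $\varepsilon$, and may change from line to line.

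For one subject and one attribute, let $X\in\{-1,1\}^n$ record $2Y_j-1$ for $n$ items requiring that attribute alone. Its mean $x$ lies in

$$\Theta=[\gamma,1]^n\cup[-1,-\gamma]^n.$$

Write $\alpha(x)=1$ on the first box and $\alpha(x)=0$ on the second. A *score* is a real function $f$ on $\{-1,1\}^n$. Its expectation

$$E_xf=\sum_{\sigma\in\{-1,1\}^n}f(\sigma)\prod_{j=1}^n\frac{1+\sigma_jx_j}{2}\tag{1}$$

is multilinear in $x$, and we use (1) to define it for all complex $x$.

Lower bounds are proved in the following *reduced problem*. Choose $k$ with $n_k=n$, allow only the profiles $\mathbf0$ and $\mathbf e_k$, and let responses to all items other than those $n$ be ideal with certainty. The data from a subject then amount to $X$.

### 2.2. Asymptotic Results

Four propositions precede the main theorem. The first collects standard facts about classification. For $S\sim\mathrm{Binomial}(n,1/2-\delta)$, let $e_n=P(S>n/2)+\frac12P(S=n/2)$.

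**Proposition 1.** *The Hamming classifier misclassifies a given subject with probability at most $2^K(1-\gamma^2)^{n/2}$. Every classifier has worst-case error at least $e_n$. So does every estimator of $p$ that applies a common classification rule to each subject's own responses and counts the results. Moreover,*

$$\frac{(1-\gamma^2)^n}{4N}\le\frac{e_n}{N}\le R\le2^K(1-\gamma^2)^{n/2}.\tag{2}$$

*Proof:* A wrong profile differs from the true one on $d\ge n$ ideal responses. It can be chosen only if at least half of these $d$ responses deviate from the true ideal pattern. By Chernoff's bound this has probability at most $(1-\gamma^2)^{d/2}$. A union bound gives the first claim, and counting gives the last inequality in (2).

In the reduced problem, let $P_\pm$ be the laws of $X$ at $x=\pm(\gamma,\dots,\gamma)$. The two error probabilities of any test between them sum to at least $\sum\min(P_+,P_-)=2e_n$. This proves the claim about classifiers. Giving all subjects the worse of the two parameters proves the claim about counting.

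Switching one subject between $P_+$ and $P_-$ changes $p(\mathbf e_k)$ by $1/N$, so $R\ge e_n/N$. Finally, Cauchy–Schwarz gives $2e_n\ge\frac12(\sum\sqrt{P_+P_-})^2=\frac12(1-\gamma^2)^n$. □

For fixed $\delta$, $e_n=(1-\gamma^2)^{n/2+o(n)}$, so the Hamming classifier has the optimal exponent. The next proposition replaces its zero–one decision by a score whose bias can be much smaller.

**Proposition 2.** *For each $\varepsilon\in(0,1)$ there are $\delta_0$ and $C$ with the following property. If $\delta\le\delta_0$ and $v>0$, there is a score $f$, depending on the responses only through the number correct, such that for all $x\in\Theta$,*

$$|E_xf-\alpha(x)|\le e^{-(1-\varepsilon)\Lambda(v)+2\gamma^2n},\qquad (E_xf^2)^{1/2}\le Ce^{v/2+\varepsilon\Lambda(v)}.$$

*Proof:* Put

$$L=(1+\varepsilon/4)\ell,\quad t=1+\sqrt{n/v},\quad\mu=\frac{1+\gamma}{\pi},\quad T=(\mu L+t)\coth\frac L2,\quad\lambda=\frac1{2t^2\cosh L}.$$

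If $\delta_0$ is small, then for all $n$ and $v$,

$$\sinh L\ge\frac1\gamma,\qquad\Big(1-\frac\varepsilon2\Big)\Lambda(v)\le\frac{\gamma n}T\le\Lambda(v),\qquad\lambda\le\frac{\varepsilon\gamma}{2T}.\tag{3}$$

The last inequality follows from $\lambda T\le(L+1)/\cosh L\le2(L+1)\delta^{1+\varepsilon/4}$.

*Step 1: The score.* On the rectangle of points $z=\xi+iu$ with $|\xi|\le\pi/2$ and $|u|\le L$, let $y(z)=T\cot z+\mu z$. We have

$$\cot(\xi+iu)=\frac{\sin2\xi-i\sinh2u}{\cosh2u-\cos2\xi}.\tag{4}$$

Hence $\operatorname{Re}y\ge\mu\xi$ when $\xi>0$. On the imaginary axis, $|y(iu)|=T\coth|u|-\mu|u|\ge t$. Since $y$ is odd, it has no zeros in the rectangle. The functions

$$s(z)=\frac1{y(z)},\qquad h(z)=\frac{s(z)}{\sin z}=\frac1{T\cos z+\mu z\sin z},$$

$$\kappa(z)=\exp\{\gamma(h(z)-1/T)-\lambda(\cos z-1)\}$$

are therefore analytic there. Here $s$ is odd, $\kappa$ is even, $\kappa(0)=1$, and $\operatorname{Re}s\ge0$ when $\xi\ge0$.

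Let $\Gamma$ be the right half of the boundary, oriented from $-iL$ to $iL$, and define

$$1-f(X)=\frac1{2\pi i}\int_\Gamma\kappa(z)^n\prod_{j=1}^n\big(1-s(z)X_j\big)\,\frac{dz}{\sin z}.\tag{5}$$

Symmetry under conjugation shows that $f$ is real. The integrand has a single pole in the rectangle, with residue 1. Substituting $-z$ for $z$ on the left half of the boundary gives $f(X)+f(-X)=1$. It therefore suffices to consider $x\in[\gamma,1]^n$.

*Step 2: Bias.* Taking expectations in (5) replaces $X_j$ by $x_j$. Note that

$$|1-s|^2-|1-\gamma s|^2=(1-\gamma)|s|^2(1+\gamma-2\operatorname{Re}y).$$

Convexity of $|1-sx_j|^2$ in $x_j$ thus gives

$$\log|1-sx_j|\le-\gamma\operatorname{Re}s+\tfrac12\gamma^2|s|^2+\tfrac12(1-\gamma)|s|^2(1+\gamma-2\operatorname{Re}y)_+.\tag{6}$$

We claim that on $\Gamma$,

$$\log|\kappa|+\log|1-sx_j|\le-\gamma/T+\lambda+2\gamma^2.\tag{7}$$

On the vertical side, $\operatorname{Re}y=(1+\gamma)/2$. So $|s|\le2$, and the last term of (6) vanishes. Also $\operatorname{Re}\cos z=0$ and $\operatorname{Re}h=\operatorname{Re}s/\cosh u\le\operatorname{Re}s$. This gives (7).

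On the horizontal sides, (4) gives $|\operatorname{Im}y|\ge T\tanh L-\mu L\ge t$ and

$$1+\gamma-2\operatorname{Re}y\le(1+\gamma)(1-2\xi/\pi)\le(1+\gamma)\cos\xi.$$

The right side of (6) is then at most $\gamma^2/2+\cos\xi/(2t^2)$. Since $\lambda\operatorname{Re}\cos z=\cos\xi/(2t^2)$ and $|h|\le1/\sinh L\le\gamma$, (7) follows again.

Now $\int_\Gamma|dz|/|\sin z|\le\pi+\pi/\sinh L\le2\pi$. The bias bound follows from (3), (5), and (7).

*Step 3: Second moment.* Deform $\Gamma$ to the segment from $-iL$ to $iL$, indented to the right of 0 by a semicircle of radius $r=\sqrt\varepsilon/4$.

On the straight parts, $|s|\le1/t$. The inequality $T\tanh(u/2)\ge\mu u$ holds at $u=0$ and $u=L$, and hence between them by concavity. It implies $1/h(iu)=T\cosh u-\mu u\sinh u\ge T$. Therefore $|\kappa|\le1$ on the straight parts.

On the semicircle, $|\cos z-1|\le r^2$ and $|\sin z|\le2r$, so $|1/h-T|\le2Tr^2$. Hence $|h-1/T|\le3r^2/T$ and $|s|\le1/t$. By (3),

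$$n\log|\kappa|\le4r^2\gamma n/T\le\varepsilon\Lambda(v).$$

Along the whole path,

$$E_x|1-sX_j|^2=1-2x_j\operatorname{Re}s+|s|^2\le1+t^{-2}\le e^{v/n},$$

and $\int|dz|/|\sin z|\le C$. Independence and Minkowski's inequality applied to (5) finish the proof. □

We turn to the lower bound. For a distribution $\nu$ on the vertices of the two boxes, let $P_\nu$ be the resulting mixture law of $X$, and let $\alpha(\nu)$ be the mass of the first box. Define

$$\Delta=\max\{\alpha(\nu)-\alpha(\nu'):\ \chi^2(P_{\nu'}\|P_\nu)\le1/N\}.$$

Perturbing a $\nu$ of full support shows that $\Delta>0$. The next proposition specializes the duality argument of Polyanskiy and Wu (2019) and extracts a polynomial from it.

**Proposition 3.** *We have $R\ge\Delta/6-1/(2\sqrt N)$. Furthermore, there are a real polynomial $F$ and a real number $F_0$ such that, for all complex $z$ and all real $x$ with $\gamma\le|x|<1$,*

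$$\max\{|F(z)-F_0-1|,\ |F(-z)-F_0|\}\le\Delta\left(\frac{|z-\gamma|+|1-z|}{1-\gamma}\right)^n,\tag{8}$$

$$|F(z)|\le2\Delta\sqrt N\left(1+\frac{|z-x|^2}{1-x^2}\right)^{n/2}.\tag{9}$$

*Proof:* In the reduced problem, draw the subjects' parameters independently from one member or the other of a maximizing pair $(\nu,\nu')$. The two sample distributions have $\chi^2$ divergence at most $(1+1/N)^N-1\le e-1$. Their total variation distance is thus at most $\frac12\sqrt{e-1}<\frac23$. Any estimator of the mastery probability has mean absolute error at least $\Delta/6$ under one of them. The sample proportion differs from that probability by at most $1/(2\sqrt N)$ in mean, which proves the first claim.

Next consider

$$\Psi(f;\nu,\nu')=\alpha(\nu)-\alpha(\nu')-E_\nu f+E_{\nu'}f+(E_\nu f^2/N)^{1/2}.$$

It is convex in $f$, and continuous and concave in $(\nu,\nu')$ on a compact convex set. Under these conditions the minimax theorem (Fan, 1953) gives $\inf_f\max_{\nu,\nu'}\Psi=\max_{\nu,\nu'}\inf_f\Psi$.

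If $\chi^2(P_{\nu'}\|P_\nu)\le1/N$, then $\inf_f\Psi=\alpha(\nu)-\alpha(\nu')$ by Cauchy–Schwarz. Otherwise the terms involving $f$ have a negative sum for some $f$, and scaling gives $\inf_f\Psi=-\infty$. The common value is therefore $\Delta$, and some $f$ satisfies $\Psi\le2\Delta$ for all pairs.

Taking $\nu=\nu'$ gives $E_xf^2\le4N\Delta^2$ at each vertex. Dropping the last term of $\Psi$ shows that $E_xf-\alpha(x)$ varies by at most $2\Delta$ over the vertices. It thus lies within $\Delta$ of some number $F_0$. Both bounds extend to $\Theta$ by multilinearity.

Let $F(z)=E_{(z,\dots,z)}f$, and write $z=(1-\zeta)\gamma+\zeta$. Multilinearity expresses $F(z)$ as a combination of the values at the vertices of $[\gamma,1]^n$. The coefficients sum to 1, and their absolute values sum to $(|\zeta|+|1-\zeta|)^n$. This proves (8) for $F(z)$, and the other box gives it for $F(-z)$.

Finally,

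$$F(z)=E_{(x,\dots,x)}\Big[f(X)\prod_j\frac{1+zX_j}{1+xX_j}\Big].$$

Each factor of the product has second absolute moment $1+|z-x|^2/(1-x^2)$, so Cauchy–Schwarz gives (9). □

The fourth proposition shows that (8) and (9) cannot hold with a very small $\Delta$.

**Proposition 4.** *For each $\varepsilon\in(0,1)$ there are $\delta_0$ and $C$ such that, whenever $\delta\le\delta_0$ and $\log N\ge C\delta^2n$,*

$$\log(1/\Delta)\le(1+\varepsilon)\Lambda+\gamma^2n+C.$$

*Proof:* It suffices to obtain a factor $1+O(\varepsilon)$, with an absolute implied constant, when $1/\varepsilon\ge10$ is an integer. Put $b=\sqrt{(\log N)/n}$ and $\beta=(1+\varepsilon)\gamma$. By the choice of $C$ and $\delta_0$, we may assume $\gamma\le\varepsilon b$ and $\beta\le\varepsilon$. We may also assume $\Delta\le1/4$.

*Step 1: A subharmonic function.* Let

$$G(z)=F(z+\varepsilon\gamma)-F(z-\varepsilon\gamma),\qquad U(z)=\frac1n\log\frac{|G(z)|}{4\Delta}.$$

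By (8), $F(\gamma)-F(-\gamma)\ge1/2$. This difference is a sum of $1/\varepsilon$ values of $G$ in $(-\gamma,\gamma)$. So $G(x_*)\ge\varepsilon/2$ for some $x_*$ in that interval, and

$$\log(1/\Delta)\le nU(x_*)+\log(8/\varepsilon).\tag{10}$$

Write $\varphi(\zeta)=|\zeta|-\operatorname{Re}\zeta$, which is nonincreasing in $\operatorname{Re}\zeta$. For $|z|\le\varepsilon$ and $z'=z\pm\varepsilon\gamma$,

$$|z'-\gamma|+|1-z'|=1-\gamma+\varphi(z'-\gamma)+\varphi(1-z').$$

The identity $(\operatorname{Im}\zeta)^2=\varphi(\zeta)(|\zeta|+\operatorname{Re}\zeta)$ gives $\varphi(1-z')\le(\operatorname{Im}z)^2\le4\varepsilon\varphi(z'-\gamma)$. Also $\varphi(z'-\gamma)\le\varphi(z-\beta)$. Hence (8) implies

$$U(\pm z)\le(1+6\varepsilon)\varphi(z-\beta)\qquad(|z|\le\varepsilon).\tag{11}$$

Now apply (9) at $z'$, using an admissible $x$ nearest to $\operatorname{Re}z'$. Then $|x|\le2\varepsilon$ and $|z'-x|^2\le(\operatorname{Im}z)^2+\gamma^2$, so

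$$U(z)\le\frac{b^2}2+\frac{b^2+\gamma^2}{2(1-4\varepsilon^2)}\le(1+\varepsilon)b^2\qquad(|z|\le\varepsilon,\ |\operatorname{Im}z|\le b).\tag{12}$$

*Step 2: A harmonic majorant.* Slit the plane along $(-\infty,-\beta]$ and $[\beta,\infty)$, and define $w=(1-z^2/\beta^2)^{1/2}$ there with $\operatorname{Re}w>0$. Let $B$ be any number exceeding a sufficiently large $B_0(\varepsilon)$. Set

$$D=B-\log|1+w|,\qquad\Omega=\{z:D\operatorname{Re}w>\pi|w|\},\qquad H=\pi\beta\operatorname{Re}\frac{w}{B-\log(1+w)}.$$

All of these are invariant under $z\mapsto-z$. We have $|z|^2/\beta^2\le1+|w|^2\le|1+w|^2$, and $D>\pi$ in $\Omega$. Thus $\Omega$ lies in the disc $|z|\le\beta e^B$. Its closure meets the slits only at $\pm\beta$, because at their other points $\operatorname{Re}w\to0$ while $|w|$ does not. The function $H$ is harmonic in $\Omega$ and continuous on $\overline\Omega$, with $H(\pm\beta)=0$.

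Define $\theta\in(0,\pi/2]$ by $\sin\theta=\operatorname{Re}w/|w|$, and put $c=\cos\theta$ and $\psi=|\arg(1+w)|$. Then $\psi\le\pi/2-\theta\le\pi c/2$, and

$$H=\pi\beta|w|\,\frac{D\sin\theta-\psi c}{D^2+\psi^2}.\tag{13}$$

In particular, $H\ge0$ on $\overline\Omega$. At boundary points other than $\pm\beta$ we have $D\sin\theta=\pi$, so

$$H\ge\beta|w|\,\frac{(1-c^2)(1-c^2/2)}{1+c^2(1-c^2)/4}\ge\beta|w|(1-c).\tag{14}$$

The last inequality holds because $(1+c)(1-c^2/2)-1=c(1-c)(2+c)/2\ge c^2(1-c^2)/4$.

To compare (14) with (11), suppose $\operatorname{Re}z\ge0$, and write $z=\beta\cosh(u+i\xi)$ with $u\ge0$ and $|\xi|\le\pi/2$. Then

$$\operatorname{Re}w=\cosh u\,|\sin\xi|,\qquad|w|^2=\sinh^2u+\sin^2\xi,\qquad\varphi(z-\beta)=\beta(\cosh u+1)(1-\cos\xi).$$

Since $|w|\le\cosh u\le1+|w|$, we have $\sin\theta\ge|\sin\xi|$. Also $\operatorname{Im}z=\beta\sinh u\sin\xi$. It follows that

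$$\varphi(z-\beta)\le\beta(|w|+2)(1-c),\qquad\beta\operatorname{Re}w\ge|\operatorname{Im}z|.\tag{15}$$

Consider a point of $\partial\Omega$ other than $\pm\beta$. If $|w|\ge2/\varepsilon$, then $2\beta(1-c)\le\varepsilon H$ by (14). Otherwise $D\ge B/2$ for large $B_0$, and

$$2(1-c)\le2\sin^2\theta\le8\pi^2/B^2\le\varepsilon/B.$$

Combining these facts with (11), (14), and (15), we obtain

$$U\le H_1:=(1+8\varepsilon)H+2\varepsilon\beta/B\qquad\text{on }\partial\Omega\cap\{|z|\le\varepsilon\}.\tag{16}$$

At $\pm\beta$ this follows directly from (11).

At $x_*$ we have $0<w\le1$. Hence $x_*\in\Omega$ and $H(x_*)\le\pi\beta/(B-1)$, so that

$$H_1(x_*)\le(1+O(\varepsilon))\,\pi\gamma/B.\tag{17}$$

*Step 3: Moderate samples.* Suppose that $b\le b_0$, where $b_0=b_0(\varepsilon)$ is sufficiently small. Take $B=\pi/b+\log(b/\beta)$, which exceeds $B_0$, and let

$$V=\{z:|\operatorname{Re}z|<b/\varepsilon,\ |\operatorname{Im}z|<b\}.$$

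On $\overline V$ we have $|z|\le2b/\varepsilon\le\varepsilon$. Consequently $\beta|w|\le3b/\varepsilon$ and $D\ge\pi/b-\log(4/\varepsilon)$. We check that

$$U\le H_1+\varepsilon\operatorname{Re}(z^2)\tag{18}$$

on each part of the boundary of $\Omega\cap V$.

On $\partial\Omega$, either $w=0$ or $\sin\theta=\pi/D\le1/\sqrt2$. So $\operatorname{Re}(w^2)\le0$, whence $\operatorname{Re}(z^2)>0$, and (16) gives (18).

On the vertical sides of $V$, $\varepsilon\operatorname{Re}(z^2)\ge(1/\varepsilon-\varepsilon)b^2\ge2b^2$. So (12) and $H_1\ge0$ give (18).

On the horizontal sides, $\beta|1+w|\ge|z|\ge b$, so $D\le\pi/b$. By (13) and (15),

$$H\ge\pi\,\frac{Db-5b/\varepsilon}{D^2+3}\ge\pi b^2\,\frac{\pi-b\log(4/\varepsilon)-5b/\varepsilon}{\pi^2+3b^2}\ge(1-\varepsilon)b^2.$$

The right side of (18) is then at least $\{(1+8\varepsilon)(1-\varepsilon)-\varepsilon\}b^2\ge(1+\varepsilon)b^2$, and (12) applies.

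Since $U$ is subharmonic, the maximum principle gives (18) at $x_*$. Also

$$B\ge\pi/b+\ell-\log(3/b)\ge(1-\varepsilon)(\ell+\pi/b),$$

so $n\pi\gamma/B\le\Lambda/(1-\varepsilon)$. Now (10) and (17) give the result.

*Step 4: Large samples.* If $b>b_0$, take $B=\log(\varepsilon/\beta)$. For small $\delta_0$, this exceeds both $B_0$ and $(1-\varepsilon)(\ell+\pi/b_0)$. Again $n\pi\gamma/B\le\Lambda/(1-\varepsilon)$. Now $\overline\Omega$ lies in $|z|\le\varepsilon$, so (16) holds on all of $\partial\Omega$. The maximum principle gives $U(x_*)\le H_1(x_*)$, and (10) and (17) finish the proof. □

The propositions combine to give matching bounds for any Q-matrix satisfying Condition (b).

**Theorem 1.** *Fix $K$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, under Assumptions 1 and 2 and Conditions (a) and (b), for all $N\ge2$ and $\delta\le1/4$,*

$$(1-\varepsilon)\Lambda-C(1+\delta^2n)\ \le\ \log\frac1R\ \le\ (1+\varepsilon)\Lambda+C(1+\delta^2n),$$

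*where*

$$\Lambda=\frac{2\delta n}{\pi^{-1}\log(1/\delta)+\sqrt{n/\log N}}.$$

*Proof:* Put $Z=1+\delta^2n$. For every $c>0$,

$$\Lambda\le2\delta\sqrt{n\log N}\le c\log N+\delta^2n/c.\tag{19}$$

*The right inequality.* Let $M$ be a large constant. If $\log N\le MZ$, then (2) gives $\log(1/R)\le CZ$. Suppose that $\log N>MZ$. Then

$$\log(1/\Delta)\le(1+\varepsilon)\Lambda+CZ,\tag{20}$$

with $C$ independent of $M$. For $\delta\le\delta_0$ this is Proposition 4. For $\delta>\delta_0$ it follows from (8) at $z=0$, which gives $1\le2\cdot3^n\Delta$.

By (19) with $c=1/8$, the right side of (20) is at most $\frac14\log N+CZ$. For large $M$ this implies $\Delta\ge6/\sqrt N$. Proposition 3 then gives $R\ge\Delta/12$, and (20) proves the claim.

*The left inequality.* It suffices to obtain the factor $1-(K+1)\varepsilon$ when $m=1/\varepsilon$ is an integer exceeding $K$. If $\delta>\delta_0$, then $\Lambda\le CZ$ and there is nothing to prove. Otherwise, for $1\le l<m$, let $f_l$ be the score of Proposition 2 with $v_l=l\varepsilon\log N$. Note that $l\varepsilon\Lambda\le\Lambda(v_l)\le\Lambda$.

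Fix a profile $\mathbf a$ and a subject $i$. Apply $f_l$ to $n$ items requiring attribute $k$ alone. Let $g_{k,l}$ be the result if $a_k=1$, and one minus the result if $a_k=0$. Also set $g_{k,0}=0$ and $g_{k,m}=\mathbf 1\{\alpha_{ik}=a_k\}$. With $d_{k,l}=g_{k,l}-g_{k,l-1}$,

$$\mathbf 1\{\boldsymbol\alpha_i=\mathbf a\}=\sum_{1\le l_1,\dots,l_K\le m}\ \prod_{k=1}^Kd_{k,l_k}.$$

Let $S_i$ be the sum of the terms with $\sum_kl_k\le m-1$. These terms are observable, and our estimator is $\hat p(\mathbf a)=N^{-1}\sum_iS_i$.

The factors in each product are independent. By Proposition 2,

$$|Ed_{k,l}|\le2\exp\{-(1-\varepsilon)(l-1)\varepsilon\Lambda+2\gamma^2n\}.$$

Every omitted term has $\sum_k(l_k-1)\ge m-K$. The absolute bias is therefore at most

$$(2m)^K\exp\{-(1-\varepsilon)(1-K\varepsilon)\Lambda+2K\gamma^2n\}.$$

For $l<m$, Proposition 2 also gives $(Ed_{k,l}^2)^{1/2}\le CN^{l\varepsilon/2}e^{\varepsilon\Lambda}$. Hence $(ES_i^2)^{1/2}\le CN^{(1-\varepsilon)/2}e^{\Lambda}$. By Assumption 1 and (19) with $c=\varepsilon/4$, the standard deviation of $\hat p(\mathbf a)$ is at most

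$$CN^{-\varepsilon/2}e^{\Lambda}\le C\exp\{-\Lambda+8\delta^2n/\varepsilon\}.$$

Adding the two bounds completes the proof. □

**Corollary 1.** *In the setting of Theorem 1, with $K$ fixed:*

1. *$\log(1/R)$ lies between two positive constant multiples of $1+\delta^2n+\Lambda$.*
2. *Along any sequence of tests, margins, and samples, $R\to0$ if and only if $\delta^2n\log N\to\infty$ and $\delta n/\log(1/\delta)\to\infty$.*
3. *If these two conditions hold, $\delta\to0$, and $\delta^2n=o(\log N)$, then $\log(1/R)/\Lambda\to1$.*

*Proof:* The bounds $R\le1/2$ and (2) give $1+\delta^2n\le C\log(1/R)$. With Theorem 1 this proves the first claim.

The quantity $\Lambda$ is comparable to $\min\{\delta n/\ell,\ \delta\sqrt{n\log N}\}$. This minimum is at least a constant multiple of $\min\{\delta^2n,\delta\sqrt n\}$, so $\delta^2n\le C(\Lambda+\Lambda^2)$. Thus $R\to0$ exactly when $\Lambda\to\infty$, which is the second claim.

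For the third, note that $\delta^2n/\Lambda=\frac12\big(\delta\ell/\pi+\delta\sqrt{n/\log N}\big)\to0$. □

When $\delta^2n\to0$, we have $e_n\to1/2$. The corollary therefore includes sequences along which all class proportions are estimated consistently, although in the worst case an individual's mastery can be determined hardly better than by tossing a coin.

The condition on $\delta n/\log(1/\delta)$ reflects a failure of identification. Call a *population* any distribution for a subject's profile and response probabilities that respects Condition (a). Let $W$ be the supremum of the difference in a class probability between two populations with exactly the same distribution of response vectors.

**Corollary 2.** *For fixed $K$ and $\varepsilon\in(0,1)$, there are $\delta_0$ and $C$ such that, for all $\delta\le\delta_0$ and $n\ge1$,*

$$(1-\varepsilon)\frac{2\pi\delta n}{\log(1/\delta)}-C\ \le\ \log\frac1W\ \le\ (1+\varepsilon)\frac{2\pi\delta n}{\log(1/\delta)}+C.$$

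*Proof:* An estimator has the same distribution under two such populations, so $W\le2R+N^{-1/2}$ for every $N$. Conversely, as $N\to\infty$, a subsequence of the maximizing pairs defining $\Delta$ converges to a pair with $P_\nu=P_{\nu'}$. Hence $W\ge\lim_N\Delta$.

Let $N\to\infty$ in Theorem 1 and Proposition 4, both used with $\varepsilon/2$. Then $\Lambda\to2\pi\delta n/\ell$, and the terms in $\delta^2n$ are absorbed when $\delta_0$ is small. □

These results are sharp for small $\delta$. The final theorem shows that counting has a suboptimal bias exponent at every $\delta$, and that a simple score improves on it.

**Theorem 2.** *Let $0<\delta<1/2$ and $0<\rho<1$, and put*

$$\tau=\frac{1+\gamma+\rho(1-\gamma)}2,\qquad r=\frac{1+\rho-\gamma(1-\rho)/\tau}{2\sqrt\rho}.$$

*Under Assumptions 1 and 2 and Conditions (a) and (b), the proportion of subjects possessing any given attribute can be estimated with absolute bias at most $r^n$ and standard deviation at most $\tau^{-n}N^{-1/2}$. If $\rho=(1-\gamma)/(1+\gamma)$, then $r<\sqrt{1-\gamma^2}$.*

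*Proof:* Let $g(\sigma)$ be $1$, $1/2$, or $0$ according as $\sum_j\sigma_j$ is positive, zero, or negative. Using (1), define $f(X)=E_{X/\tau}\,g$, and average this score over subjects. Since $\tau<1$, (1) gives $|f|\le\tau^{-n}$. By multilinearity, $E_xf=E_{x/\tau}\,g$.

By symmetry, consider only $x\in[\gamma,1]^n$. Since $0\le1-g(\sigma)\le\rho^{\sum_j\sigma_j/2}$,

$$|1-E_xf|\le\prod_{j=1}^n\frac{\sqrt\rho\,(\tau+x_j)+|\tau-x_j|/\sqrt\rho}{2\tau}.$$

Each factor is convex in $x_j$ and equals $r$ at both $x_j=\gamma$ and $x_j=1$. This proves the bias bound. For the stated $\rho$, replacing $\tau$ by 1 in the formula for $r$ strictly increases it, to $\sqrt{1-\gamma^2}$. □

## 3. Numerical Studies

### 3.1. Study Design

The constant in Corollary 2 is a limit as $\delta\to0$ and should not be used numerically at moderate margins. We therefore give two comparisons for $K=1$ and $\delta$ between 0.1 and 0.4. All entries are evaluated from formulas, without simulation.

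The first concerns long tests, where worst-case bias is summarized by its limiting $n$th root, or base. Counting has base $\sqrt{1-\gamma^2}$, and the score of Theorem 2 has base at most $r$. No score has base below $\sqrt{(1-\gamma)/(1+\gamma)}$. This is because its expectation at $(z,\dots,z)$ is a polynomial of degree at most $n$, and that number is the base of the best such approximation to $\operatorname{sgn}z$ on $\gamma\le|z|\le1$, $z$ real (Eremenko & Yuditskii, 2007).

The second concerns $n=3$. With $d=2+3\gamma+6\gamma^2+\gamma^3$, take

$$f(X)=\frac12+\frac{(1+\gamma+\gamma^2)(X_1+X_2+X_3)-3X_1X_2X_3}{d}.\tag{21}$$

Evaluation at the vertices of $[\gamma,1]^3$ shows that its worst-case bias is $(1-\gamma)^2(2+\gamma)/(2d)$. For counting it is $e_3=(1-\gamma)^2(2+\gamma)/4$.

### 3.2. Results

TABLE 1. Base of the worst-case bias for long tests.

| $\delta$ | Counting | Theorem 2 | $\sqrt\rho$ used | Lower bound |
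|---|---|---|---|---|
| 0.1 | 0.980 | 0.971 | 0.75 | 0.816 |
| 0.2 | 0.917 | 0.863 | 0.50 | 0.655 |
| 0.3 | 0.800 | 0.691 | 0.35 | 0.500 |
| 0.4 | 0.600 | 0.470 | 0.25 | 0.333 |

TABLE 2. Worst-case bias with three items.

| $\delta$ | Counting | Score (21) |
|---|---|---|
| 0.1 | 0.352 | 0.247 |
| 0.2 | 0.216 | 0.102 |
| 0.3 | 0.104 | 0.034 |
| 0.4 | 0.028 | 0.006 |

Table 1 shows an exponential reduction in bias at each margin, and Table 2 shows a reduction even with three items. Suppose that slipping and guessing probabilities are at most 0.2, so that $\delta=0.3$. Score (21) assigns $0.034$, $-0.303$, $1.303$, and $0.966$ to zero, one, two, and three correct answers. Its average has mean absolute error at most $0.034+0.81/\sqrt N$. For $N\ge140$ this is below the worst-case error of counting.

## 4. Discussion

The margin condition of Wang and Douglas (2015) carries more information about groups than classification uses. To keep its worst-case bias below a small level $\omega$, counting needs on the order of $\delta^{-2}\log(1/\omega)$ single-attribute items per attribute. By Corollary 2, the number necessary and sufficient to identify the proportions to within $\omega$ is

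$$(1+o(1))\,\frac{\log(1/\delta)\log(1/\omega)}{2\pi\delta}$$

as $\delta$ and $\omega$ tend to zero. Theorem 1 shows how much of this gain a finite sample can deliver. The sample size enters only through $\log N$, so the full gain at small margins requires extremely large samples.

The scores are meant only to be averaged. They can leave the unit interval and need not increase with the number correct, so they should not be reported for individuals. Unlike the Hamming classifier, they also require a known lower bound $\delta$ on the margin.

Three questions remain open. We have not determined the exact exponent at a fixed $\delta$, for which Table 1 gives only bounds. We have not determined the leading constant when $\delta^2n$ is comparable to $\log N$. Nor do we know the cost of adapting to an unknown margin.
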